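# The Price of Moral Hazard in Learning Stable Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner assigns $N$ workers to $N$ tasks in each of $T$ time slots and learns their productivities from noisy output. Payment rules are fixed. Workers know how they rank the tasks, nobody knows the productivities, and a worker can shirk unobserved to mislead the planner. Regret is the output that clients lose to blocking pairs and shirking. With obedient workers, regret $\tilde O(\sqrt T)$ is known to be achievable. For every fixed $N$ and every product domain of rankings, we show that the minimax regret of incentive compatible mechanisms is $0$, $\Theta(\sqrt T)$ or $\Theta(T^{2/3})$. The last case occurs exactly when, for some rankings in the domain and some priorities, the Gale-Shapley matching is Pareto inefficient for the workers. In that case a round-robin assessment of fixed length attains the optimal rate, and no incentive compatible mechanism has logarithmic regret on every instance without ties. In the $\sqrt T$ case we construct a mechanism that also has logarithmic regret on such instances, and in which a unilateral deviation never helps a worker in any slot. For unrestricted rankings and $T\ge N\ge3$, the minimax regret is of order $N^{4/3}T^{2/3}$, up to a factor $(\log N)^{1/3}$.

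## I. Introduction

**Motivation.** A platform that learns from the performance of workers gets its data from people who care how the data will be used. A worker who dislikes a task may do it badly on purpose, hoping to be given another.

Ahuja and van der Schaar [1] asked for matching mechanisms that reach stable outcomes and give workers no reason to obscure learning. Their FILI mechanism tries each worker on each task and then runs the Gale-Shapley (G-S) algorithm. In their model output is noiseless and utilities are limits of means, so the assessment costs nothing.

With noise and a finite horizon, assessment is expensive, and bandit algorithms avoid most of it by testing only promising pairs. How much of this saving survives moral hazard?

**Problem overview and contributions.** We study a version of the model of [1] with noisy output, two effort levels, a horizon $T$, and workers who know their own rankings of the tasks. Regret is cumulative instability. In results a–c, $N$ is fixed.

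a. We classify all product domains of rankings by the minimax regret of incentive compatible mechanisms (Theorem 1). Moral hazard raises the exponent from $1/2$ to $2/3$ exactly when stability and Pareto efficiency can conflict. The lower bound holds even when rankings are public, and it extends to approximate and Bayesian equilibria.

b. When the conflict is possible, the planner must pay for assessment even on an easy instance. On one fixed instance without ties, a worst-case guarantee $O(T^{1-\beta})$ forces regret $\Omega(T^{2\beta})$. A fixed assessment attains this trade-off for $0<\beta\le1/3$ (Theorem 2).

c. When the conflict is impossible, no separate assessment is needed. Our mechanism stops testing irrelevant pairs, yet chooses exactly the matchings it would choose if it kept testing them. Workers therefore gain nothing by influencing what is tested.

d. For unrestricted rankings we find the dependence on $N$ up to a logarithmic factor (Theorem 3). When workers agree on the order of the tasks, we obtain $\sqrt T$ regret with polynomial dependence on $N$ (Theorem 4).

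**Prior work.** Liu, Mania and Jordan [2] analyzed explore-then-commit and optimistic versions of G-S. Jagadeesan et al. [3] proposed cumulative instability as the objective and obtained $\tilde O(\sqrt T)$ regret. Incentive guarantees in this literature, such as [2], [4], concern agents who learn their own preferences and can manipulate their rankings or proposals. Here agents can corrupt the observations on which the other side's preferences rest. Lin et al. [5] prove a $T^{2/3}$ rate for a different problem: player-optimal regret with random contexts and obedient agents.

Strategic arms competing for a single task are studied in [6], [7]. Deterministic truthful pay-per-click auctions show a gap between $\sqrt T$ and $T^{2/3}$ [8], [9]. That gap comes from computing payments, and randomization closes it [10]. Our gap persists under randomization. Our classification resembles that of partial monitoring games [11], and we use the standard costly-information argument from that theory.

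We also rely on static matching theory. G-S never rewards a proposer for lower priorities [12]. Bailey [13] shows that underperforming below a cutoff acts like truncating one's list, and this is one of the two deviations in our lower bounds. The conflict between stability and efficiency is studied by Ergin [14] and Kesten [15]. Heo [16] studies the preference domains on which it disappears. To our knowledge, it has not previously been shown to determine the cost of learning under hidden effort.

## II. Dynamic Matching Mechanism Design

### A. Model and problem formulation

There are $N\ge2$ workers and $N$ clients, each client with one task. A planner chooses a possibly partial one-to-one matching in each slot $t=1,\dots,T$. Clients take no actions.

**Efforts and outputs.** The productivity matrix $F\in[0,1]^{N\times N}$ is unknown to everyone. Worker $i$, assigned to task $x$, privately chooses to work or to shirk. Work produces an independent Bernoulli output with mean $F(i,x)$. Shirking produces $0$. The planner and the worker observe the output. We call $F$ *tie-free* if $F(i,x)\ne F(k,x)$ for all $x$ and all $i\ne k$.

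**Utilities and rankings.** Working on $x$ gives worker $i$ utility $u_i(x)$, her expected pay less her cost. Shirking or being unmatched gives $0$. Utilities add over slots.

Worker $i$ knows her *ranking* $P_i$, a strictly ordered list of the tasks she finds profitable. We write $\succ_i$ for this order, with being unmatched ranked below all listed tasks. Utilities are *consistent* with $P_i$ if they are positive and strictly decreasing along the list. An assignment to an unlisted task is void: its output is $0$, and both parties count as unmatched.

The planner knows that the profile $P$ lies in a *domain* $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_N$. A singleton domain describes public rankings. The *unrestricted domain* allows all lists.

**Mechanisms.** A mechanism consists of a rule for the planner and a prescribed strategy for each worker and each of her possible rankings. Both may be randomized, depend on the observed history, and use messages. The prescribed strategies need not be honest.

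**Definition 1.** A mechanism is *incentive compatible* (IC) if, for every $P\in\mathcal D$, every $F$ and all consistent utilities, no worker can raise her expected utility by a unilateral deviation.

**Instability.** Worker $i$ is *available* to task $x$ under matching $m$ if she lists $x$ and $x\succeq_i m(i)$. The *loss* of client $x$ in a slot is
$$\max\{F(i,x): i\text{ available to }x\}-(\text{expected output on }x\text{ given the matching and efforts}),$$
where the maximum of the empty set is $0$. The loss of the slot is the sum over clients. This is a client-side analogue of the instability measure of [3], and it also charges for shirking. The *regret* $R(P,F)$ is the expected total loss under the prescribed strategies.

**Planner's problem.** The planner seeks to attain
$$R_T^*(\mathcal D)=\inf_{\text{IC mechanisms}}\ \sup_{P\in\mathcal D,\ F}R(P,F).$$

**Stability and efficiency.** A priority profile $\pi$ gives each task a strict order over the workers. A matching is *stable* for $\pi$ if no worker prefers a task that is vacant or held by a worker of lower priority. Let $GS(P,\pi)$ be the outcome of worker-proposing G-S. A score matrix $s$ induces priorities, with ties broken by worker index, and we write $GS(P,s)$ accordingly.

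**Definition 2.** A profile $P$ is *harmonious* if $GS(P,\pi)$ is Pareto efficient for the workers for every $\pi$. Otherwise it is *conflicted*. It is *contested* if two workers have the same first choice.

Uncontested profiles are harmonious. So are profiles whose lists all follow a common order of the tasks.

### B. Proposed mechanisms and their properties

We first record the benchmark without incentives, which is essentially due to [2], [3].

**Proposition 1.** If workers always report truthfully and work, regret $O(N^{3/2}\sqrt{T\log NT})$ is achievable on every domain.

**Fixed assessment.** This is FILI [1] with each trial repeated $n$ times.

1. *Assessment phase.* Play each of the $N$ cyclic assignments for $n$ slots. Let $\theta$ be the matrix of average outputs.
2. *Reporting phase.* Collect rankings $P\in\mathcal D$.
3. *Operational phase.* Play $GS(P,\theta)$ in all remaining slots.

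All our mechanisms prescribe truthful reports and work on every listed task, and they stop when slot $T$ ends.

**Proposition 2.** Fixed assessment is IC on every domain, and
$$R(P,F)\le N^2n+NT\sqrt{2\ln(2N)/n}.$$
If the entries within each column of $F$ differ by at least $\Delta$, then also $R(P,F)\le N^2n+2N^3Te^{-n\Delta^2/2}$.

**Rotating bonus.** Our second mechanism plays a G-S matching in every slot. Let $\Sigma$ be the set of all $K=N!$ permutation matrices and let $\lambda=\lceil\ln 2N\rceil$. Let $L$ be the largest positive integer with $K\lambda4^L\le T$, or $0$ if there is none. Put
$$\varepsilon_\ell=2^{-\ell},\qquad n_\ell=\lambda4^\ell(L-\ell+1),\qquad\theta_0\equiv\tfrac12 .$$

1. *Reporting phase.* Collect rankings $P\in\mathcal D$.
2. *Learning phases* $\ell=1,\dots,L$. For each $\sigma\in\Sigma$, in a fixed order, play $GS(P,\theta_{\ell-1}+8\varepsilon_{\ell-1}\sigma)$ for $n_\ell$ slots. Then, for each pair $(i,x)$ assigned in this phase, let $z$ be the average of its first $n_\ell$ outputs in the phase and set
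$$\theta_\ell(i,x)=\operatorname{median}\{\theta_{\ell-1}(i,x)-\varepsilon_{\ell-1},\ z,\ \theta_{\ell-1}(i,x)+\varepsilon_{\ell-1}\}.\tag{1}$$
The other scores stay unchanged.
3. *Operational phase.* Play $GS(P,\theta_L)$ in all remaining slots.

**Proposition 3.** Suppose every profile in $\mathcal D$ is harmonious. Then rotating bonus is IC, and $R(P,F)\le204N\sqrt{N!\,\lambda T}$. For each fixed tie-free $F$, the regret is $O(\log T)$.

Our main result shows that one of these two mechanisms has the optimal rate on every nontrivial domain.

**Theorem 1. Classification of domains.** Fix $N$ and $\mathcal D$.

1. If no profile in $\mathcal D$ is contested, then $R_T^*(\mathcal D)=0$.
2. If every profile is harmonious and some profile is contested, then $R_T^*(\mathcal D)=\Theta(\sqrt T)$.
3. If some profile is conflicted, then $R_T^*(\mathcal D)=\Theta(T^{2/3})$.

All proofs are in the Appendix.

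**Why the conflict is costly.** Let worker 1 list $x\succ y$, worker 2 list only $x$, and worker 3 list $y\succ x$. Suppose worker 3 is clearly best at $x$, worker 1 is clearly best at $y$, and workers 1 and 2 are nearly tied at $x$. The matching $\{(1,y),(3,x)\}$ is stable whichever of the two is better. A planner with obedient workers can ignore the tie.

However, worker 1 can destabilize this matching by underperforming on $y$. If she is better than worker 2, she then gets $x$. An IC planner with small regret must therefore give her $x$ in that case anyway, and so must resolve the tie. This requires many trials of worker 2 on $x$, each of which is far from stable.

Worker 2, meanwhile, earns only while she is being tested. If she is clearly better than worker 1, she can feign a tie to prolong the test. This second deviation leads to the next theorem.

**Theorem 2. Assessment cannot be cut short.** Let $P\in\mathcal D$ be conflicted. There are a tie-free matrix $F^*$ and a constant $c>0$, depending only on $P$, such that:

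1. Every IC mechanism with $\sup_FR(P,F)\le\bar R\le cT$ has $R(P,F^*)\ge c\,(T/\bar R)^2$.
2. No sequence of IC mechanisms, one for each horizon, has $R(P,F)=O(\log T)$ for every tie-free $F$, even with constants depending on $F$.

Both parts are tight by Proposition 2. For $0<\beta\le1/3$, taking $n=\lceil T^{2\beta}\rceil$ gives worst-case regret $O(T^{1-\beta})$ and regret $O(T^{2\beta})$ on each tie-free instance. Any $n$ with $n/\log T\to\infty$ gives regret $O(n)$ on each tie-free instance.

Next we let the market grow. The constants in the next two theorems are absolute.

**Theorem 3. Unrestricted rankings.** For the unrestricted domain and $T\ge N\ge3$,
$$c\,N^{4/3}T^{2/3}\le R_T^*(\mathcal D)\le C\,N^{4/3}T^{2/3}(\log N)^{1/3}.$$

**Theorem 4. Commonly ordered tasks.** Suppose every list in the domain is a subsequence of $1,2,\dots,N$. Then some IC mechanism has regret at most $CN^3\sqrt{T\log N}$.

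If, in addition, all lists are complete and $F(i,x)=f(i)g(x)$ with $f,g\ge0$ and $g$ decreasing, its expected total output is within $CN^3\sqrt{T\log N}$ of the full-information optimum.

The last statement is a noisy, finite-horizon counterpart of the revenue theorem of [1] for homogeneous tasks.

## III. Extensions

**Weaker incentive requirements.** The $T^{2/3}$ bound does not depend on exact incentives or on the planner's ignorance of the utilities.

**Proposition 4.** Fix a conflicted $P$ and any consistent utilities $u$, both publicly known. There are $\eta,c>0$ such that, for every $T$:

1. If at every $F$ no worker can gain more than $\eta T$ by deviating, then $\sup_FR(P,F)\ge cT^{2/3}$.
2. There is a prior on three productivity matrices under which every Bayesian Nash equilibrium of every planner's rule has expected regret at least $cT^{2/3}$.

By part 1, the bound survives even if the planner can pay each worker bonuses totaling up to $\eta T$.

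**Discounting and general outputs.** The incentive proofs for our mechanisms compare utilities slot by slot on every sample path. They therefore hold under any discounting by the workers. The upper bounds use only that outputs lie in $[0,1]$, not that they are Bernoulli.

## IV. Conclusion

When workers know their rankings and can hide effort, a static property of the rankings determines the cost of learning. If stability and efficiency can conflict, the assess-then-match design of [1], with a suitable number of trials, has the optimal rate. Otherwise the planner can learn at rate $\sqrt T$ with exact incentives.

We leave open whether the dependence on $N$ in Proposition 3 can be made polynomial on all harmonious domains. We also do not treat workers who must learn their own rankings from noisy pay.

## V. Appendix

### A. Preliminaries

We use three classical facts.

- **(F1)** $GS(P,\pi)$ is stable, and every worker weakly prefers it to every stable matching [17]. In particular, a stable and Pareto efficient matching equals $GS(P,\pi)$.
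- **(F2)** All stable matchings match the same workers [18].
- **(F3)** A worker cannot improve her G-S assignment by misreporting [19], [20]. Nor can she do so by lowering her own priorities while the relative order of the others is fixed [12]. Applying these in turn, she cannot gain by doing both.

Suppose $GS(P,\theta+\xi)$ is played, the entries of $\xi$ lie in $[0,b]$, and everyone works. A vacant task has no available worker. The holder of any other task has the highest score among its available workers. Hence
$$\text{loss of client }x\le b+2\max_{i\text{ listing }x}|\theta(i,x)-F(i,x)|.\tag{2}$$

Next, let $F$ and $F'$ differ only in entry $(j,x)$, by $2\Delta$, with both values in $[1/4,3/4]$. Let $W$ be the expected number of slots in which $j$ works on $x$ under $F$. No strategy depends on the unknown matrix. The chain rule and the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ therefore give, for the laws of the entire play,
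$$\mathrm{KL}(\mathbb P_F\,\|\,\mathbb P_{F'})\le22\Delta^2W.\tag{3}$$
By the Bretagnolle-Huber inequality [21, Theorem 14.2], every event $E$ satisfies
$$\mathbb P_F(E)+\mathbb P_{F'}(E^c)\ge\tfrac12e^{-22\Delta^2W}.\tag{4}$$

**Lemma 1 (Imitation).** Let $0<F'\le F$ differ only in row $i$. When the true matrix is $F$, worker $i$ has a deviation with expected utility
$$\sum_yu_i(y)\,\frac{F'(i,y)}{F(i,y)}\ \mathbb E_{F'}[\text{number of slots in which }i\text{ works on }y].$$

*Proof.* She runs her prescribed strategy. Whenever it calls for work on $y$, she works with probability $F'(i,y)/F(i,y)$ and then continues as if she had worked. Messages, assignments, outputs and prescribed efforts then have the same law as under $F'$. ∎

### B. Proof of Proposition 1

Give a pair with $k$ observations its average output plus $\sqrt{2\ln(NT)/k}$ as its score, and give untested pairs an infinite score. Play G-S on these scores in every slot.

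By Hoeffding's inequality, all averages are within these widths of their means, except with probability at most $2/(NT)$. On this event a client's loss is at most twice the width of her current worker, and at most $1$. Summing over slots and applying Cauchy-Schwarz gives $O(\sqrt{NT\log NT})$ per client. ∎

### C. Proof of Proposition 2

Draw in advance the outputs that work would produce. The assessment schedule is fixed, so a deviator gains nothing during it. She can only lower her own row of $\theta$ and change her report. By (F3), she gains nothing afterwards.

The assessment loses at most $N^2n$. By Hoeffding's lemma, the maximum in (2) has expectation at most $\sqrt{\ln(2N)/(2n)}$. This gives the first bound.

For the second bound, the operational phase has no loss if every listed pair has error below $\Delta/2$. This fails with probability at most $2N^2e^{-n\Delta^2/2}$. ∎

### D. Proof of Proposition 3

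A *box* is a set of score matrices defined by one interval for each entry. For a box $B$, let $\Omega(B)$ be the set of pairs that occur in $GS(P,s)$ for some $s\in B$.

**Lemma 2.** Let $P$ be harmonious.

(a) If $s,s'\in B$ agree on $\Omega(B)$, then $GS(P,s)=GS(P,s')$.

(b) If $\theta-2\varepsilon\le s\le\theta+5\varepsilon$ entrywise, with $\varepsilon>0$, then $GS(P,s)=GS(P,\theta+8\varepsilon\sigma)$ for every permutation $\sigma$ extending $GS(P,s)$.

*Proof.* (a) The entrywise maximum $s^\vee$ of $s$ and $s'$ lies in $B$. Thus $\nu=GS(P,s^\vee)$ uses only pairs in $\Omega(B)$. Passing from $s^\vee$ to $s$ or to $s'$ lowers only scores of pairs outside $\nu$, so $\nu$ remains stable. It is also efficient, so by (F1) it equals both outcomes.

(b) Let $\nu=GS(P,s)$. Suppose $k$ prefers task $x$ to $\nu(k)$, and $i$ holds $x$. Then $s(i,x)\ge s(k,x)$, so $\theta(i,x)+8\varepsilon>\theta(k,x)$. At task $x$, only $i$ receives the bonus. Hence $\nu$ is stable for $\theta+8\varepsilon\sigma$, and (F1) applies again. ∎

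For each pair and phase, draw in advance a sequence of independent *potential outputs*. The $k$th assignment of the pair in that phase yields the $k$th potential output if the worker works, and $0$ otherwise.

We define two auxiliary score sequences. Both start from $\theta_0$ and apply (1) to every pair in every phase.

- The *ideal scores* $\bar\theta_\ell$ take $z$ to be the average of the first $n_\ell$ potential outputs. They do not depend on anyone's behavior.
- The *completed scores* $\tilde\theta_\ell$ use the observed average if the pair was assigned in phase $\ell$, and the potential average otherwise.

**Lemma 3.** For any harmonious reports $P$, any efforts, any $r\le L$ and any matrix $\xi$ with entries in $[0,8\varepsilon_r]$,
$$GS(P,\theta_r+\xi)=GS(P,\tilde\theta_r+\xi).$$

*Proof.* Let $B_\ell=\{s:\theta_\ell-2\varepsilon_\ell\le s\le\theta_\ell+5\varepsilon_\ell\}$. Let $E_\ell$ be the set of pairs assigned in phase $\ell$, and let $E_0$ contain all pairs. Lemma 2(b) gives $\Omega(B_{\ell-1})\subseteq E_\ell$.

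Suppose an entry starts at its value in $\theta_{\ell-1}$, undergoes any subset of the updates of phases $\ell,\dots,h$ with arbitrary inputs, and then receives a bonus in $[0,8\varepsilon_h]$. Here $h\ge\ell$. The entry falls by at most $2\varepsilon_{\ell-1}$, and it rises by at most
$$(2\varepsilon_{\ell-1}-2\varepsilon_h)+8\varepsilon_h\le5\varepsilon_{\ell-1}.$$
So it stays within its interval in $B_{\ell-1}$.

In particular, the scores used in phase $\ell+1$ lie in $B_{\ell-1}$. Thus $E_{\ell+1}\subseteq\Omega(B_{\ell-1})\subseteq E_\ell$. A pair in $E_\ell$ has therefore been assigned in every phase up to $\ell$, and so $\tilde\theta_\ell=\theta_\ell$ on $E_\ell$.

For $0\le\ell\le r$, let $s^\ell$ equal $\tilde\theta_r+\xi$ on $E_\ell$ and $\theta_r+\xi$ elsewhere. Then $s^0=\tilde\theta_r+\xi$ and $s^r=\theta_r+\xi$. Since $\tilde\theta_{\ell-1}=\theta_{\ell-1}$ on $E_{\ell-1}$, the bound above puts both $s^{\ell-1}$ and $s^\ell$ in $B_{\ell-1}$. They agree on $E_\ell\supseteq\Omega(B_{\ell-1})$. By Lemma 2(a) they have the same outcome. Chaining these equalities proves the lemma. ∎

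**Incentives.** By Lemma 3, every matching played is G-S applied to completed scores plus a bonus fixed in advance. If everyone is honest, then $\tilde\theta=\bar\theta$.

Suppose only worker $i$ deviates. The reports still lie in $\mathcal D$, so they are harmonious. The other rows of $\tilde\theta$ still equal those of $\bar\theta$. Her own row is at most her row of $\bar\theta$, because (1) is nondecreasing in both the previous score and $z$. By (F3), her assignment in every slot is no better than under honesty. So the mechanism is IC.

**Regret.** Let $d_\ell$ be the largest entry of $|\bar\theta_\ell-F|$. Let $\tau$ be the first phase $k$ in which some potential average is more than $\varepsilon_k$ from its mean, with $\tau=\infty$ if there is none. Hoeffding's inequality gives
$$\mathbb P(\tau=k)\le2N^2e^{-2\lambda(L-k+1)}\le\tfrac12\,4^{k-L}.$$

For $\ell<\tau$ we have $d_\ell\le\varepsilon_\ell$ by induction, because (1) projects $z$ onto an interval containing the true mean. For $\ell\ge\tau$, the bounded step sizes give $d_\ell\le3\varepsilon_{\tau-1}=6\varepsilon_\tau$. Hence
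$$\mathbb Ed_\ell\le\varepsilon_\ell+3\sum_{k\le L}2^{-k}4^{k-L}\le7\varepsilon_\ell .$$

By (2), a client's expected loss per slot is at most $22\varepsilon_{\ell-1}$ in phase $\ell$ and at most $14\varepsilon_L$ in the operational phase. Since $\sum_{\ell\le L}2^\ell(L-\ell+1)\le4\cdot2^L$, her expected total loss is at most
$$176K\lambda2^L+14T2^{-L},\tag{5}$$
where the first term is absent if $L=0$. By the choice of $L$, this is at most $204\sqrt{K\lambda T}$.

Finally, let $F$ be tie-free, with smallest gap $\Delta$ within a column. Fix $h$ with $20\varepsilon_h<\Delta$, and take $T$ large enough that $L\ge h$. If $\tau\ge h$, then after phase $h$ the bound (2) is below $\Delta$, so every loss is zero. The first $h$ phases last $O(\log T)$ slots, and $\mathbb P(\tau<h)\le4^{h-L}=O(1/T)$. The regret is therefore $O(\log T)$. ∎

### E. Proof of Theorem 1

For part 1, give every worker her reported first choice. The upper bounds in parts 2 and 3 follow from Proposition 3 and from Proposition 2 with $n=\lceil T^{2/3}\rceil$.

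**Lower bound in part 2.** Let $i$ and $j$ share the first choice $x$. Both are always available to $x$. Set $F(i,x)=1/2$, $F(j,x)=1/2\pm\Delta$ and all other entries to $0$, with $\Delta=1/(4\sqrt T)$.

Let $E$ be the event that $j$ works on $x$ in more than half of the slots. The total loss is at least $\Delta T/2$ on $E$ under the minus sign, and on $E^c$ under the plus sign. By (4), the two regrets sum to at least $e^{-2}\Delta T/4=\Omega(\sqrt T)$.

**Lower bound in part 3.** We first show that every conflicted profile contains a comparison like the one in the three-worker example.

**Lemma 4.** If $P$ is conflicted, there are workers $i,j$, a task $x$ and priority profiles $\pi,\pi'$ with the following properties. At $x$, worker $i$ is immediately above $j$ in $\pi$, and $\pi'$ is obtained by swapping them. The matchings $\nu=GS(P,\pi)$ and $\nu'=GS(P,\pi')$ satisfy
$$\nu(i)=x\succ_i\nu'(i),\qquad x\succ_j\nu'(j).$$

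*Proof.* Take a G-S outcome $\nu'$ that is Pareto dominated by a matching $\mu$. Let $\Pi$ be the set of priority profiles in which every task occupied in $\nu'$ ranks its $\nu'$-holder first. Then $\nu'$ is stable throughout $\Pi$.

Some profile in $\Pi$ has outcome $\nu'$. Indeed, in the run producing $\nu'$, each final holder already ranks above everyone else who proposes to her task. Moving her to the top does not change the run.

Some profile in $\Pi$ has a different outcome. To see this, note that a worker who moves between $\nu'$ and $\mu$ prefers her new task, which is therefore occupied in $\nu'$. Since $\mu$ matches at least as many workers, the two matchings occupy the same tasks. At each task whose holder changes, rank the $\mu$-holder second. The only worker above her is the $\nu'$-holder, who prefers her own assignment in $\mu$. Nobody desires a vacant task. So $\mu$ is stable, and by (F1) the outcome is not $\nu'$.

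The set $\Pi$ is connected by swaps of adjacent workers. Hence there are $\pi',\pi\in\Pi$, differing by one swap, with outcomes $\nu'$ and $\nu\ne\nu'$. Say the swap is at $x$, with $j$ above $i$ in $\pi'$.

By (F1), $\nu$ Pareto dominates $\nu'$, so $\nu$ is not stable for $\pi'$. Only one comparison has changed, so $\nu(i)=x$ and $x\succ_j\nu(j)\succeq_j\nu'(j)$. Finally, $i$ is not first at $x$ in $\pi'$. Thus $\nu'(i)\ne x$, and so $x\succ_i\nu'(i)$. ∎

*The instances.* Let $\gamma=1/(4N)$. Choose $F^0$ with entries in $[1/4+\gamma,\,3/4-\gamma]$ whose columns are ordered by $\pi$ with gaps at least $2\gamma$, except that $F^0(i,x)=F^0(j,x)$. Let $F^s$ add $s$ to entry $(j,x)$.

For $0<\Delta\le\gamma$, the matrix $F^{-\Delta}$ induces $\pi$ and $F^{\Delta}$ induces $\pi'$. Obtain $G$ from $F^{-\Delta}$ by setting entry $(i,y)$ to $1/8$ for every task $y$ that $i$ lists below $x$.

In these three matrices, all entries and all gaps within a column are at least $\Delta$. A slot with loss below $\Delta$ therefore has a stable matching and no shirking. We claim:

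- (i) Under $F^{-\Delta}$, a slot in which $i$ holds a task better than $x$ loses at least $\Delta$.
- (ii) Under $F^{\Delta}$, a slot in which $i$ holds $x$ or better loses at least $\Delta$.
- (iii) Under $G$, a slot in which $i$ does not work on $x$ loses at least $\Delta$.
- (iv) Under $F^s$ with $|s|\le\gamma$, a slot in which $j$ holds $x$ or better loses at least $\gamma$.

Claims (i) and (ii) follow from (F1) and Lemma 4.

Claim (iii) is the cutoff argument of [13]. Let $m$ be stable for $G$. If $m(i)\succ_ix$, then $m$ is also stable for $\pi$, contradicting (F1). Suppose instead that $x\succ_im(i)$. If $i$ holds a task, she has the lowest priority there, so nobody else desires it. Unmatching her therefore gives a matching that is stable for $\pi$ when her list is cut off after $x$. The matching $\nu$ is also stable in that market, and it matches $i$. This contradicts (F2).

For (iv), the matching is unstable for $\pi'$ by (F1) and Lemma 4. The blocking pair is not $(j,x)$, because $j$ holds $x$ or better. So it involves a vacancy or a productivity gap of at least $\gamma$.

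*The incentive constraint.* Let $R^-,R^+,R^G$ be the regrets at $F^{-\Delta},F^\Delta,G$, and let $S$ be their sum. Fix any consistent $u_i$, scaled so that $u_i(x)=1$. Let $U=\max_yu_i(y)$. Let $1-\delta$ be the utility of her best option below $x$, so that $0<\delta\le1$.

For later use, we assume only that $i$ gains at most $\eta T$ at $F^{-\Delta}$ by imitating $G$. An IC mechanism satisfies this with $\eta=0$.

Let $A$ count the slots in which $i$ holds $x$ or better. By (i), her prescribed strategy at $F^{-\Delta}$ earns at most
$$T-\delta\,(T-\mathbb E_{F^{-\Delta}}A)+UR^-/\Delta .$$
By Lemma 1 and (iii), imitation earns at least $T-R^G/\Delta$. Hence
$$\delta\,(T-\mathbb E_{F^{-\Delta}}A)\le\eta T+US/\Delta .$$
By (ii), $\mathbb E_{F^\Delta}A\le S/\Delta$.

Let $W$ be the expected number of slots in which $j$ works on $x$ under $F^{-\Delta}$. Apply (4) to the event $\{A\le T/2\}$ and bound both probabilities by Markov's inequality:
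$$\tfrac12e^{-22\Delta^2W}\le\frac{2\eta}{\delta}+\frac{4US}{\delta\Delta T}.\tag{6}$$

Let $\eta\le\delta/16$. If $S\le\delta\Delta T/(32U)$, the right side is at most $1/4$, so $W\ge\ln2/(22\Delta^2)$. By (iv), $S\ge R^-\ge\gamma W$. In all cases, therefore,
$$S\ge\min\Big\{\frac{\delta\Delta T}{32U},\ \frac{\gamma\ln2}{22\Delta^2}\Big\}.\tag{7}$$
Taking $\Delta=\gamma T^{-1/3}$ gives $S=\Omega(T^{2/3})$. ∎

### F. Proof of Theorem 2

Keep the notation above and set $F^*=F^\gamma$, which is tie-free. Choose consistent utilities for $j$ with $u_j(x)=1$, all values at most $2$, and values at most $\zeta$ on tasks below $x$.

By (iv), her prescribed strategy at $F^*$ earns at most $2R(P,F^*)/\gamma+\zeta T$. By Lemma 1, imitating $F^{-\Delta}$ earns at least $W/3$. Applying IC and letting $\zeta\to0$ gives $R(P,F^*)\ge\gamma W/6$.

Inequality (6) with $\eta=0$ implies that $S>0$ and that, for every $0<\Delta\le\gamma$,
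$$R(P,F^*)\ge\frac{\gamma}{132\Delta^2}\ln\frac{\delta\Delta T}{8US}.\tag{8}$$

For part 1, take $\Delta=48U\bar R/(\delta T)$, which is at most $\gamma$ if $c$ is small. Since $S\le3\bar R$, the logarithm is at least $\ln2$, and the claim follows.

For part 2, suppose such a sequence exists. For each fixed $\Delta$, the three matrices are tie-free, so $S=O(\log T)$. Then (8) gives
$$\liminf_{T\to\infty} \frac{R(P,F^*)}{\ln T}\ge\frac{\gamma}{132\Delta^2}.$$
The matrix $F^*$ does not depend on $\Delta$. Letting $\Delta\to0$ contradicts $R(P,F^*)=O(\log T)$. ∎

### G. Proof of Theorem 3

For the upper bound, take $n=\lceil(T/N)^{2/3}(\ln2N)^{1/3}\rceil$ in Proposition 2.

For the lower bound, let $q=\lfloor N/3\rfloor$, $\kappa=1/50$ and $\Delta=\kappa(q/T)^{1/3}$. For $a=1,\dots,q$, *block* $a$ has tasks $x_a,y_a$, a worker $i_a$ listing $x_a\succ y_a$, and a worker $k_a$ listing $y_a\succ x_a$. Further workers $j_1,\dots,j_q$ each list $x_1\succ\dots\succ x_q$. Any remaining workers list nothing. Set
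$$F(i_a,x_a)=\tfrac12,\quad F(k_a,x_a)=F(i_a,y_a)=\tfrac34,\quad F(k_a,y_a)=\tfrac14,\quad F(j_b,x_a)=\tfrac12-\Delta,$$
and set the other entries to $1/2$. Independently give each block one of three equally likely types:

- *Plain:* no change.
- *Shadow:* $F(i_a,y_a)$ is lowered to $1/8$.
- *Special:* $F(j_b,x_a)$ is raised to $1/2+\Delta$ for one uniformly random $b$.

Suppose, for a contradiction, that an IC mechanism has average regret at most $\kappa^2q\Delta T$.

*Cost of a trial.* If some $j_b$ holds $x_a$ in a plain or special block, that block loses at least $1/8$. Indeed, either $k_a$ is unmatched and available to $x_a$, or she holds $y_a$ and $i_a$ is unmatched and available to $y_a$. In a shadow block the loss is at least $\Delta$, since $i_a$ is always available to $x_a$.

*Isolating a block.* Define the *local loss* of block $a$ as its loss computed as if every $j_b$ were available to $x_a$. It exceeds the true loss by at most $\Delta$, and only when the block is special and its chosen worker is matched elsewhere.

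Let $M_b$ count the special blocks that choose $b$. It is binomial with mean $1/3$, so $\mathbb EM_b^2\le1$. Also $M_b\le1/\kappa+\kappa M_b^2$. Each matched $j_b$ causes a true loss of at least $\Delta$ in a distinct block, so the total excess in a slot is at most
$$\Delta\sum_{b:\ j_b\text{ matched}}M_b\le\frac{\text{true loss}}{\kappa}+\kappa\Delta\sum_bM_b^2 .$$
The expected local loss, summed over blocks and slots, is therefore at most $3\kappa q\Delta T$. Fix a block $a$ with expected total local loss at most $3\kappa\Delta T$. Conditional on each of its three types, this expectation is at most $9\kappa\Delta T$.

*Incentives.* Let $A$ count the slots in which $i_a$ holds $x_a$. In the shadow type, every slot in which she does not work on $x_a$ has local loss at least $\Delta$. If $k_a$ holds $x_a$, then $y_a$ loses at least $1/8$. Otherwise $x_a$ loses at least $\Delta$. So she works on $x_a$ in at least $(1-9\kappa)T$ slots in expectation.

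Give her utilities $1$ and $1/2$ for $x_a$ and $y_a$. Apply Lemma 1 and IC for each configuration of the other blocks, and average. This gives $(T+\mathbb E[A\mid\text{plain}])/2\ge(1-9\kappa)T$, so
$$\mathbb E[A\mid\text{plain}]\ge(1-18\kappa)T .$$
In the special type, each slot counted by $A$ has local loss at least $\Delta$. Hence $\mathbb E[A\mid\text{special}]\le9\kappa T$.

*Information.* In the plain type, the workers $j_b$ together hold $x_a$ in at most $72\kappa\Delta T$ slots in expectation. Consider the divergence from the plain type to the special type with choice $b$, with the other blocks held fixed. By (3), its average over $b$ and the other blocks is at most
$$22\Delta^2\cdot72\kappa\Delta T/q=1584\kappa^4 .$$
Pinsker's and Jensen's inequalities, applied to $A/T\in[0,1]$, give $1-27\kappa\le\sqrt{792}\,\kappa^2$. This is false for $\kappa=1/50$. Hence some matrix has regret at least $\kappa^3q^{4/3}T^{2/3}$. ∎

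### H. Proof of Theorem 4

On this domain the stable matching is unique. Tasks $1,\dots,N$ choose in turn, each taking the highest-priority remaining worker who lists it.

We use rotating bonus for a single task $x$, that is, in the market where a set of candidates list only $x$ and the others list nothing. This market is harmonious. The proof of Proposition 3 needs only that every G-S outcome extends to a member of $\Sigma$. So here we may take $\Sigma$ to be the $K=N$ cyclic permutations. Lemma 3 and (5) hold for any choice of $L$.

For a task $x$, a set of workers $\mathcal W$ and an interval $I$ of $t$ slots, define $\mathrm{Serve}(x,\mathcal W,I)$ as follows.

1. Let $L$ be the largest positive integer with $4N^2\sqrt\lambda\,2^L\le\sqrt t$, or $0$ if there is none.
2. Run a fresh copy of the single-task mechanism on $I$. Its candidates are the workers in $\mathcal W$ who reported $x$.
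3. This divides $I$ into $NL$ learning intervals and one operational interval. On each such interval $J$, one worker $w$, or nobody, holds $x$. If $x<N$, run $\mathrm{Serve}(x+1,\mathcal W\setminus\{w\},J)$ at the same time.

The mechanism collects reports and then calls Serve with task $1$, all workers and all $T$ slots.

In a call of length $t$, the square roots of the lengths of the learning intervals sum to
$$N\sum_{\ell\le L}\sqrt{n_\ell}\le4N\sqrt\lambda\,2^L\le\sqrt t/N\tag{9}$$
if $L\ge1$, and to $0$ otherwise. In particular, these intervals fit inside $I$.

**Incentives.** All intervals depend only on $N$ and $T$. We can therefore attach independent potential outputs to each call in advance. By Lemma 3, in each slot each task takes the remaining candidate with the highest completed score plus bonus. The matching is thus G-S on these scores.

As before, a deviator leaves the other workers' completed scores at their ideal values and can only lower her own. By (F3), she gains in no slot.

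**Regret.** The workers available to $x$ during a call are exactly its candidates. By (5) and the choice of $L$, client $x$ loses at most $156N^2\sqrt{\lambda t}$ in expectation during a call of length $t$.

By (9), the square roots of the lengths of all calls for task $x$ sum to at most $(1+1/N)^{x-1}\sqrt T\le e\sqrt T$. Summing over tasks gives regret at most $156eN^3\sqrt{\lambda T}$.

**Output.** Let $f_{(1)}\ge\dots\ge f_{(N)}$ be the sorted values of $f$. At most $x-1$ workers hold tasks better than $x$, so some worker available to $x$ has $f(i)\ge f_{(x)}$. In each slot, expected output plus loss is therefore at least $\sum_xf_{(x)}g(x)$. By the rearrangement inequality, this sum is the optimal expected output per slot. ∎

### I. Proof of Proposition 4

Scale the utilities as in Appendix E, and take $\eta=\delta/16$ and $\Delta=\gamma T^{-1/3}$. Part 1 then follows from (7).

For part 2, put prior weight $\omega=\eta/(4U)$ on each of $F^\Delta$ and $G$, and the remaining weight on $F^{-\Delta}$. Consider the imitation strategy of worker $i$ from Appendix E. In any state it lowers her utility by at most $UT$.

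In a Bayesian equilibrium, its gain at $F^{-\Delta}$ is therefore at most $2\omega UT/(1-2\omega)\le\eta T$. So (7) holds, and the expected regret is at least $\omega S=\Omega(T^{2/3})$. ∎
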